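# Provably Optimal Reference Points for Classification in Poincaré Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical data embedded in a Poincaré ball can be classified by mapping it to the tangent space at a reference point and training a support vector machine (SVM) there. Training is convex once the reference point is fixed, but the point itself has so far been chosen heuristically. We ask which reference point gives the largest margin. For separable data, we prove that there is exactly one, that there is no other local optimum, and that it can be computed to any accuracy in polynomial time, in every dimension. This holds even though the feasible reference points need not form a geodesically convex set. The reason is a hidden concavity: any two separating classifiers are joined by a path along which the margins of all data points are simultaneously log-concave. Our algorithm solves a sequence of convex quadratic programs, and its convergence rate depends on neither the number of points nor the dimension. We also show that the existing rule can lose an unbounded factor in the margin, and that the joint soft-margin problem is NP-hard.

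## I. Introduction

Trees embed in the hyperbolic plane almost without distortion [2], which has made hyperbolic spaces a standard home for hierarchical data. Chien, Pan, Tabaghi and Milenkovic [1] proposed a simple way to classify such data. Their *Poincaré SVM* selects a reference point $p$, applies the logarithmic map $\log_p$, and solves a Euclidean SVM without intercept. The solution maximizes an explicit lower bound on the hyperbolic distance between the data and the decision boundary. We call this bound the *certified margin* $\mu(p)$.

The solution is globally optimal only for the given $p$, and $p$ does more than a Euclidean bias. It locates the decision boundary, and it also determines how strongly each data point is contracted by $\log_p$. Even sliding $p$ inside a fixed boundary changes the objective. In [1], $p$ is the midpoint of a closest pair between the convex hulls of the two classes. This leads to our question: *Which reference point is best for the Poincaré SVM, and can it be found efficiently?*

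We answer the question for hard margins. The function $\mu$ has a single local maximizer among feasible reference points, and in dimension $n$ at most $2n$ data points determine it. A point whose margin is within a factor $1-\eta$ of the optimum can be computed in time polynomial in the input length and $\log(1/\eta)$, without constructing convex hulls. For soft margins, no such algorithm exists unless P = NP.

The main idea is to move the hyperplane and the reference point together. We turn one separating hyperplane into another along a pencil, and let the reference point ride on it with the least possible energy. Along this motion, minus the second derivative of the logarithm of every margin is a sum of squares.

Section II motivates the problem and discusses earlier work. Section III presents the results, and Section IV compares the optimal reference point with the midpoint rule. Technical proofs are in the Appendix.

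## II. Relevance and Related Work

Two oppositely labeled points already show why geodesic convexity does not settle the problem. The SVM at $p$ is infeasible exactly when $p$ lies on one of the two closed rays that prolong the segment between the points. A geodesic crossing such a ray passes from positive margin to infeasibility and back. Hence $\mu$ is not even geodesically quasi-concave. The choice of $p$ also matters: on four separable points, the midpoint rule can make the SVM infeasible (Section IV).

The closest works are [1], its journal version [3], and its federated extension [4]. All three use the midpoint rule, which [4] states for extreme points of the hulls. Its cost grows with the dimension [3]. To our knowledge, no earlier method comes with a guarantee of optimality, exact or approximate, over the reference point. Data-dependent base points for SVMs on manifolds go back at least to Sen et al. [5]. Hyperbolic neural networks [6] train a point and a normal vector together by gradient descent, without global guarantees.

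A second line of work dispenses with reference points. Cho et al. [7] optimize the distance to the hyperplane directly, and their problem has since been reparametrized [8] and relaxed to semidefinite programs [9]. Fan et al. [10] replace hyperplanes by horospheres. These objectives differ from that of the Poincaré SVM, and solving them does not identify its best reference point.

We borrow three general ideas. Deducing global optimality from concavity along arcs is classical [11]. Our algorithm is of prox-linear type; see [12] for such methods under quadratic growth. Our hardness proof uses Nesterov's encoding of graphs by cubic forms [13]. The new ingredient is the family of paths in Section III-A and the inequality that holds along them.

## III. Optimal Reference Points in Hyperbolic Spaces

We first recall the classifier and then rewrite its margin in a form suited to varying $p$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

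**The Poincaré SVM.** Let $n\ge2$. The Poincaré ball $\mathbb B^n$ carries the metric $\sigma_p^2\langle\cdot,\cdot\rangle$, where $\sigma_p=2/(1-\|p\|^2)$. The data are $(x_i,y_i)\in\mathbb B^n\times\{\pm1\}$ for $i\in[N]$, and $D$ is their hyperbolic diameter. We use the primal problem of [1],

$$\min_w\ \tfrac12\|w\|^2\quad\text{s.t.}\quad y_i\langle\log_p(x_i),w\rangle\ge1\quad\forall i\in[N].\tag{1}$$

It maximizes the following lower bound on the distance to the hyperplane $H_{w,p}$ through $p$ with normal $w$:

$$d(x_i,H_{w,p})\ \ge\ \sinh^{-1}\!\left(\frac{2\tanh(\sigma_p/2\|w\|)}{1-\tanh^2(\sigma_p/2\|w\|)}\right)=\frac{\sigma_p}{\|w\|}.$$

Accordingly, $\mu(p)=\sigma_p/\|w\|$ for the solution of (1), and $\mu(p)=0$ if (1) is infeasible. We write $\mu^\star=\sup_p\mu(p)$.

**Frames.** The isometry $x\mapsto(1+\|x\|^2,2x)/(1-\|x\|^2)$ identifies $\mathbb B^n$ with the hyperboloid $\{[x,x]=-1,\ x_0>0\}$, where $[x,z]=-x_0z_0+\sum_{j\ge1}x_jz_j$. We compute in this model. The tangent space at $p$ is $p^\perp$, with norm $|v|=\sqrt{[v,v]}$. With $r=d(p,x)$,

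$$\cosh r=-[p,x],\qquad \log_p(x)=\frac{x-p\cosh r}{\phi(r)},\qquad \phi(r)=\frac{\sinh r}{r}.$$

A *frame* is a point $p$ together with a unit tangent vector $w$ at $p$. Its hyperplane satisfies $\sinh d(x,H_{w,p})=|[w,x]|$. Put $r_i=d(p,x_i)$ and

$$f_i(p,w)=y_i[\log_p(x_i),w]=\frac{y_i[w,x_i]}{\phi(r_i)},\qquad F=\min_i f_i.\tag{2}$$

A frame is *separating* if $F>0$. Normalizing $w$ in (1) shows that $\mu(p)=\max_wF(p,w)$ whenever (1) is feasible. Our task is therefore to maximize $F$ over all frames.

**Assumption III.1.** *Both labels occur, and some frame is separating.*

**Radial functions.** Let $\Phi=\log\phi$ and define

$$\psi=\frac{\Phi'}{r}=\frac{r\coth r-1}{r^2}=\sum_{j\ge1}\frac{2}{r^2+\pi^2j^2},\qquad k=-\frac{\psi'}r,\qquad \chi=\Phi''=\frac1{r^2}-\frac1{\sinh^2r}.$$

These functions extend continuously to $r=0$ and are positive on $[0,\infty)$. As $r\to\infty$, they are asymptotic to $r^{-1}$, $r^{-3}$ and $r^{-2}$, respectively. Hence

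$$1/\chi=O(1+r^2),\qquad \psi/k=O(1+r^2).\tag{3}$$

Direct substitution gives

$$\chi=\psi-kr^2=1-2\psi-r^2\psi^2.\tag{4}$$

The smooth function $\Phi_i(p)=\Phi(d(p,x_i))$ has Hessian eigenvalues $\chi$ in the radial direction and $\Phi'\coth r=\psi+r^2\psi^2$ in the others. Thus, with $v=\log_p(x_i)$,

$$\nabla\Phi_i=-\psi v,\qquad \nabla^2\Phi_i(P,P)=\chi|P|^2+(\psi^2+k)\big(|P|^2|v|^2-[P,v]^2\big).\tag{5}$$

By (4), $|\nabla\Phi_i|=r\psi\le1$ and $0\preceq\nabla^2\Phi_i\preceq I$ everywhere.

### A. Sliding paths

The velocity of any curve of frames has the form

$$p'=tw+a,\qquad w'=tp+b,\qquad t\in\mathbb R,\quad a,b\in\{p,w\}^\perp.$$

We write $\xi=(t,a,b)$ and $|\xi|^2=t^2+|a|^2+|b|^2$. A *sliding path* is a smooth curve of frames satisfying

$$w''=-[w',w']\,w,\qquad p''=[p',p']\,p-2[p',w']\,w.\tag{6}$$

The first equation moves the hyperplane uniformly in a pencil. The second says that $p$ accelerates only perpendicularly to the moving hyperplane, like a frictionless bead. The following lemma is proved in the Appendix.

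**Lemma III.1.** *Under Assumption III.1, any two separating frames are joined by a sliding path, parametrized by $[0,1]$, that consists of separating frames.*

The equations (6) do not involve the data. Nevertheless, they make every margin log-concave.

**Theorem III.1.** *There is an absolute constant $c_0\in(0,1]$ such that along every sliding path, wherever $f_i>0$,*

$$(\log f_i)''\le-\frac{c_0\,|\xi|^2}{1+r_i^2}.$$

**Proof.** Since (6) is invariant under $w\mapsto-w$, we may take $y_i=1$. We drop the index $i$. Decompose $v=\log_p(x)=fw+\zeta$ with $\zeta\in\{p,w\}^\perp$, so that $r^2=f^2+|\zeta|^2$. Set

$$s=[w,x]=\phi f,\qquad u=s'/s,\qquad h=fa-t\zeta.$$

Dividing $s'=-t\cosh r+\phi\,[b,\zeta]$ by $\phi$ gives

$$[b,\zeta]=uf+t(1+r^2\psi).\tag{7}$$

By (6), $s''=(t^2-|b|^2)s$, and the covariant acceleration of $p$ is $-2[a,b]w$. Moreover,

$$|p'|^2|v|^2-[p',v]^2=|h|^2+|a|^2|\zeta|^2-[a,\zeta]^2\ge|h|^2.$$

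Since $\log f=\log s-\Phi(r)$, formula (5) shows that $T=-(\log f)''$ satisfies

$$T\ge u^2+|b|^2-t^2+\chi(t^2+|a|^2)+(\psi^2+k)|h|^2+2\psi f[a,b].$$

Substitute $f[a,b]=[h,b]+t[b,\zeta]$ and then (7). The coefficient of $t^2$ becomes $-1+\chi+2\psi(1+r^2\psi)$, which equals $r^2\psi^2$ by (4). Completing squares yields

$$T\ \ge\ |b+\psi h|^2+(u+\psi ft)^2+\psi^2t^2|\zeta|^2+\chi|a|^2+k|h|^2.\tag{8}$$

It remains to bound $\xi$ in terms of $T$. First, $|a|\le\sqrt{T/\chi}$. Next, (7) can be rewritten as

$$(1+\psi|\zeta|^2)\,t=[b+\psi h,\zeta]-(u+\psi ft)f-\psi[h,\zeta].$$

By Cauchy–Schwarz and (8), the first two terms on the right together have absolute value at most $r\sqrt T$. Also $\psi|\zeta|/(1+\psi|\zeta|^2)\le\sqrt\psi/2$. Therefore

$$|t|\le\big(r+\tfrac12\sqrt{\psi/k}\big)\sqrt T.$$

Finally, $b=(b+\psi h)+\psi t\zeta-\psi fa$ and $\psi f\le\psi r\le1$, so $|b|\le2\sqrt T+|a|$. By (3), $|\xi|^2=O(1+r^2)\,T$. ∎

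### B. The optimal reference point

Call a separating frame *stationary* if $0$ lies in the convex hull of the differentials $df_i$ of its active margins, those with $f_i=F$. Every separating local maximizer of $F$ is stationary, since otherwise some direction would increase all active margins.

**Theorem III.2.** *Under Assumption III.1:*

1. *There is exactly one stationary frame $(p^\star,w^\star)$, and it is the unique maximizer of $F$.*
2. *The point $p^\star$ is the only local maximizer of $\mu$ on $\{\mu>0\}$.*
3. *Some subset of at most $2n$ data points, containing both labels, has the same optimal frame.*

The proof uses the fact that good reference points stay near the data.

**Lemma III.2.** *Under Assumption III.1, suppose $F(p,w)\ge\mu_0>0$, and let $\Lambda=D+\log(1/\mu_0)$. Then $r_i\le2\Lambda$ for all $i$. Moreover, $\Lambda\ge1$ and $\log(\mu^\star/\mu_0)\le\Lambda$.*

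**Proof.** A separating hyperplane meets the segment from $x_i$ to any point of the other class. Its distance $d_i$ from $x_i$ is therefore at most $D$, and

$$\tfrac12e^{r_i/2}\le\cosh(r_i/2)\le\phi(r_i)\le\frac{\sinh D}{\mu_0}\le\tfrac12e^{\Lambda}.$$

Since $r_i\ge d_i$, we also have $f_i\le\sinh d_i/\phi(d_i)=d_i$. Hence $\mu_0\le\mu^\star\le D$, which gives the remaining claims. ∎

**Proof of Theorem III.2.** By Lemma III.2, the positive superlevel sets of $F$ are compact. So a maximizer exists, and it is stationary.

Let $(p,w)$ be any stationary frame. Suppose that a different frame has at least the same value of $F$, and join the two by Lemma III.1. For every $i$ active at $(p,w)$, the function $\log f_i$ is concave and not affine along the path, by Theorem III.1. Its final value is at least its initial value, so its initial derivative is positive. All active differentials are thus positive on one vector, contradicting stationarity. This proves part 1.

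If $p$ is a local maximizer of $\mu$ with $\mu(p)>0$, then $p$ and its best unit normal form a local maximizer of $F$. Part 2 follows.

Frames form a manifold of dimension $2n-1$. By Carathéodory's theorem, $0$ is a convex combination of at most $2n$ active differentials at $(p^\star,w^\star)$. In the direction $\xi=(1,0,0)$, equations (2) and (5) give

$$df_i=-y_i\big(1+\psi(r_i)(r_i^2-f_i^2)\big).$$

This has the sign of $-y_i$, so both labels occur in the combination. The frame is stationary for the corresponding subset, and part 1 applies to that subset. ∎

### C. Learning the optimal reference point

The numerator in (2) is linear in $w$. The logarithm of the denominator has gradient and Hessian bounded by $1$, however far $p$ is from the data. We therefore keep the numerator exact and linearize the denominator.

---

**Algorithm 1: Poincaré SVM with an optimized reference point**

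**Input:** The data and a separating frame $(p,w)$. One linear program supplies such a frame (see the Appendix).

**Repeat:**

1. Form the linear functions $g_i(\xi)=-\psi(r_i)\,[\log_p(x_i),\,tw+a]$.
2. Solve the following convex quadratic program in the $2n$ variables $(\theta,\xi)$:

$$\max\ \theta-16|\xi|^2\quad\text{s.t.}\quad\theta\le1,\qquad\frac{y_i[w+tp+b,\,x_i]}{F(p,w)\,\phi(r_i)}\ge1+\theta+g_i(\xi)\quad\forall i.\tag{9}$$

3. Set $\tilde w=w+tp+b$ and $\tilde p=p+(t-[a,b])w+a$.
4. Update $w\leftarrow\tilde w/\sqrt{[\tilde w,\tilde w]}$ and $p\leftarrow\tilde p/\sqrt{-[\tilde p,\tilde p]}$.

---

The point $(0,0)$ is feasible in (9), so the solution satisfies $16|\xi|^2\le\theta\le1$. Since also $[\tilde p,\tilde w]=0$, the update produces a frame.

**Theorem III.3.** *Under Assumption III.1, let $\mu_0$ be the initial value of $F$, let $\Lambda=D+\log(1/\mu_0)$, and let $0<\eta<1$. The iterates of Algorithm 1 converge to $(p^\star,w^\star)$. They satisfy $F\ge(1-\eta)\mu^\star$ after*

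$$O\big(\Lambda^5+\Lambda^2\log(1/\eta)\big)$$

*iterations. For rational data in $\mathbb B^n$, a point with $\mu(p)\ge(1-\eta)\mu^\star$ can be computed in time polynomial in the input length and $\log(1/\eta)$.*

The theorem rests on the next lemma, whose proof is in the Appendix.

**Lemma III.3.** *Let $m=c_0/(1+4\Lambda^2)$. At a frame with $F\ge\mu_0$, put $\Delta=\log(\mu^\star/F)$, and let $\nu$ be the value of (9). Then:*

*(a) one iteration increases $\log F$ by at least $\nu/2$;*

*(b) $\nu\ge c\,m\min\{\Delta,m\}$ for an absolute constant $c>0$.*

**Proof of Theorem III.3.** By the lemma, $F$ never decreases, and

$$\Delta_{j+1}\le\Delta_j-\tfrac c2\,m\min\{\Delta_j,m\}.$$

Lemma III.2 gives $\Delta_0\le\Lambda$ and $1/m=O(\Lambda^2)$. The gap falls to $m$ within $O(\Lambda/m^2)$ iterations, and to $\eta$ within $O(m^{-1}\log(1/\eta))$ further iterations. At that point $F\ge e^{-\eta}\mu^\star\ge(1-\eta)\mu^\star$. The iterates stay in a compact set on which $F$ has a unique maximizer, so they converge to it. Initialization and rounding are treated in the Appendix. ∎

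### D. Soft margins

For data that need not be separable, the objective of [1] with trade-off coefficient $C=1$ is

$$J(p,w)=\tfrac12\|w\|^2+\sum_{i=1}^N\max\big(0,\,1-y_i\langle\log_p(x_i),w\rangle\big).$$

It is convex for each fixed $p$. Here, however, freeing the reference point changes the complexity.

**Theorem III.4.** *Given rational labeled points in $\mathbb B^n$, it is NP-hard to approximate $\inf_{p,w}J(p,w)$ within additive error $n^{-33}$. The same holds if $\|w\|^2$ is replaced by the isometry-invariant regularizer $\|w\|^2/\sigma_p^2$.*

The proof, given in the Appendix, arranges the labels so that $\sum_iy_i\log_p(x_i)$ is a sum of third-order finite differences that encodes a graph.

## IV. Examples

The closest pair in the midpoint rule can be taken among the extreme points of the hulls, as in [4], or among all their points. We examine both versions analytically.

### A. Closest extreme points

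In $\mathbb B^2$, label $(\pm\frac12,0)$ and $(0,\frac14)$ positive, and label $(0,-\frac14)$ negative. The geodesic through $(0,-\frac18)$ perpendicular to the vertical axis separates the classes.

The points $(0,\pm\frac14)$ are at distance $\log(25/9)$. The other oppositely labeled pairs are at distance greater than $d(0,(\frac12,0))=\log3$. The rule therefore returns $p=0$. There, two positive points have opposite tangent vectors, so (1) is infeasible.

### B. Closest points of the full hulls

**Proposition IV.1.** *There are separable six-point data sets in $\mathbb B^3$, of arbitrarily large diameter $D$, with the following property. The Poincaré SVM at the midpoint of the closest pair of the full hulls returns a hyperplane whose hyperbolic distance to the data is $O(\mu^\star\log D/\sqrt D)$.*

The hyperplane obtained at $p^\star$ has distance at least $\mu^\star$ from the data. The loss therefore affects the actual margin as well as the certified one.

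**Proof.** We use Klein coordinates $z=(x_1,x_2,x_3)/x_0$, in which geodesics are straight. Fix $\ell\ge1$, put $L=e^{2\ell}$, and let $\delta\to0$. The positive points are

$$P_1=(\tanh\ell,\ \delta,\ \delta\tanh\ell),\quad P_2=(-\tanh L,\ \delta,\ -\delta\tanh L),\quad P_3=(0,\ L\delta,\ -\tfrac12).$$

The negative points are their images under $z\mapsto(z_1,-z_2,-z_3)$. The two hulls lie in the half-spaces $\pm z_2\ge\delta$. They contain the unique closest pair $(0,\pm\delta,0)$ of these half-spaces, so the rule returns the origin $o$.

We have $\log_o(P_j)=\lambda_jP_j$, where $(\lambda_1,\lambda_2,\lambda_3)\to(\ell\coth\ell,\ L\coth L,\ \log3)$. By symmetry and uniqueness in (1), the optimal unit normal at $o$ is $(0,w_2,w_3)$. It maximizes the minimum of

$$\lambda_1\delta(w_2+w_3\tanh\ell),\qquad\lambda_2\delta(w_2-w_3\tanh L),\qquad\lambda_3(L\delta w_2-w_3/2).$$

The choice $(w_2,w_3)=(1,0)$ achieves $\lambda_1\delta$. At the optimum, the first expression thus forces $w_2>0$ and $w_3\ge0$, and the third forces $w_3\le2L\delta$. For small $\delta$, the second expression is then inactive, and the first increases strictly as the normal rotates toward larger $w_3$. Hence the third is active. Since $d(o,P_3)<1$,

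$$d(P_3,H_{w,o})\le\phi(1)\,\mu(o)=O(\delta\ell).$$

Now take $p=(\tanh\ell,0,0)$ with the hyperplane $z_2=0$. By (2), the limits of $f_i/\delta$ for the three pairs are at least

$$\cosh\ell,\qquad\frac{\cosh L}{\phi(L+\ell)}\ge e^\ell,\qquad\frac{L}{\phi(\ell+1)}\ge e^\ell.$$

So $\mu^\star=\Omega(\delta e^\ell)$, while $D\to e^{2\ell}+\ell$. ∎

## V. Conclusion

The hard-margin Poincaré SVM can be optimized globally over both of its parameters. Its best reference point is unique, and a sequence of convex quadratic programs approaches it at a linear rate. For soft margins, high-accuracy optimization is NP-hard, although coarser approximation is not excluded. Our optimality statements concern the certified margin, which can be smaller than the largest hyperbolic distance between the data and a separating hyperplane. We have not tried to optimize the powers of $\Lambda$, and we have not evaluated Algorithm 1 numerically.

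## References

[1] E. Chien, C. Pan, P. Tabaghi, O. Milenkovic, "Highly scalable and provably accurate classification in Poincaré balls," ICDM, 2021. arXiv:2109.03781.

[2] R. Sarkar, "Low distortion Delaunay embedding of trees in hyperbolic plane," Graph Drawing, 2011.

[3] C. Pan, E. Chien, P. Tabaghi, J. Peng, O. Milenkovic, "Provably accurate and scalable linear classifiers in hyperbolic spaces," arXiv:2203.03730.

[4] S. Prakash, J. Sima, C. Pan, E. Chien, O. Milenkovic, "Federated classification in hyperbolic spaces via secure aggregation of convex hulls," TMLR, 2024.

[5] S. K. Sen, M. Foskey, J. S. Marron, M. A. Styner, "Support vector machine for data on manifolds: An application to image analysis," ISBI, 2008.

[6] O. Ganea, G. Bécigneul, T. Hofmann, "Hyperbolic neural networks," NeurIPS, 2018.

[7] H. Cho, B. DeMeo, J. Peng, B. Berger, "Large-margin classification in hyperbolic space," AISTATS, 2019.

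[8] G. Mishne, Z. Wan, Y. Wang, S. Yang, "The numerical stability of hyperbolic representation learning," ICML, 2023.

[9] S. Yang, P. Liu, C. Pehlevan, "Convex relaxation for solving large-margin classifiers in hyperbolic space," arXiv:2405.17198.

[10] X. Fan, C.-H. Yang, B. C. Vemuri, "Horospherical decision boundaries for large margin classification in hyperbolic space," NeurIPS, 2023.

[11] M. Avriel, I. Zang, "Generalized arcwise-connected functions and characterizations of local-global minimum properties," J. Optim. Theory Appl., 1980.

[12] D. Drusvyatskiy, A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," Math. Oper. Res., 2018.

[13] Yu. Nesterov, "Random walk in a simplex and quadratic optimization over convex polytopes," CORE Discussion Paper, 2003.

[14] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," USSR Comput. Math. Math. Phys., 1980.

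[15] T. S. Motzkin, E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," Canad. J. Math., 1965.

[16] S. Banach, "Über homogene Polynome in $(L^2)$," Studia Math., 1938.

## Appendix

### Proof of Lemma III.1

Let $(p_0,w_0)$ and $(p_1,w_1)$ be separating. Every nontrivial nonnegative combination $\tilde w$ of $w_0,w_1$ satisfies $y_i[\tilde w,x_i]>0$ for all $i$. Since both labels occur, $\tilde w$ is orthogonal to a point of the hyperboloid, and so $[\tilde w,\tilde w]>0$. Taking $\tilde w=w_0+w_1$ gives $[w_0,w_1]>-1$.

If $[w_0,w_1]=\cos\vartheta$ with $0<\vartheta<\pi$, set

$$w(\tau)=\frac{\sin((1-\tau)\vartheta)\,w_0+\sin(\tau\vartheta)\,w_1}{\sin\vartheta}.$$

If $[w_0,w_1]=\cosh\vartheta>1$, replace $\sin$ by $\sinh$. If $[w_0,w_1]=1$, interpolate linearly. In each case $[w,w]=1$ and $w''$ is a multiple of $w$, which gives the first equation of (6). Each $w(\tau)$ separates the data.

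Now minimize $\int_0^1|p'|^2$ over $H^1$ curves on the hyperboloid that join $p_0$ to $p_1$ and satisfy $[p(\tau),w(\tau)]=0$. One such curve is $(q-[q,w]w)/\sqrt{1+[q,w]^2}$, where $q$ is the geodesic from $p_0$ to $p_1$. A minimizing sequence stays in a compact set, and a subsequence converges uniformly and weakly in $H^1$. The constraints pass to the limit and the energy is lower semicontinuous, so a minimizer $p$ exists.

For smooth, compactly supported $X:(0,1)\to\mathbb R^{n+1}$, put $Y=X+[X,p]p-[X,w]w$. This field is orthogonal to $p$ and $w$, so the normalized curves $p+\epsilon Y$ are admissible for small $\epsilon$. With $t=[p',w]$, the first variation gives

$$0=\int[p',Y']=\int\Big([p',X']+[X,p][p',p']-[X,w]'\,t-[X,w][p',w']\Big).$$

The function $t=-[p,w']$ belongs to $H^1$, and $t'=-[p',w']$ because $[p,w'']=0$. Integrating the third term by parts yields the second equation of (6) in the sense of distributions. Its right side is integrable, so $p'$ is continuous, and repeated use of the equation shows that $p$ is smooth. ∎

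### Proof of Lemma III.3

**Part (a).** Let $(\theta,\xi)$ solve (9), put $\rho=|\xi|\le\frac14$, and let $(p^+,w^+)$ be the next frame. The tangent vector $Q=(t-[a,b])w+a$ has $|Q|\le\rho+\rho^2/2\le9\rho/8$. The vector $\log_p(p^+)$ has the direction of $Q$ and length $\tanh^{-1}|Q|$. Using $\tanh^{-1}x-x\le x^3/(3(1-x^2))$, we obtain

$$|\log_p(p^+)-(tw+a)|\le\tfrac23\rho^2,\qquad d(p,p^+)\le\tfrac76\rho.$$

The bounds following (5) give $|g_i|\le\rho$ and $\Phi_i(p^+)\le\Phi_i(p)+g_i+\frac32\rho^2$. Also $\frac12\log[\tilde w,\tilde w]\le\frac12\rho^2$. The constraints in (9) therefore imply

$$\log\frac{f_i(p^+,w^+)}{F(p,w)}\ge\log(1+\theta+g_i)-g_i-2\rho^2.$$

For $|g_i|\le\frac14$ and $0\le\theta\le1$, we have

$$\log(1+g_i)-g_i\ge-g_i^2,\qquad\log\Big(1+\frac\theta{1+g_i}\Big)\ge\log\Big(1+\frac{4\theta}5\Big)\ge\frac\theta2.$$

Hence $\log F$ increases by at least $\theta/2-3\rho^2\ge\nu/2$.

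**Part (b).** Assume $\Delta>0$, and take a sliding path from the current frame to $(p^\star,w^\star)$. Along it, $\log F$ is concave, so $F\ge\mu_0$. By Lemma III.2 and Theorem III.1, $(\log f_i)''\le-mS^2$, where $S=|\xi|$ is the speed.

We first control this speed. It never vanishes, by uniqueness of solutions of (6). Differentiating $S^2=[p',p']+[w',w']+t^2$ with the help of (6) gives $(S^2)'=-6t[a,b]$. Since $|t||a||b|\le S^3/(3\sqrt3)$, we get $|(1/S)'|\le1$.

If $S(0)>\frac12$, stop the path at time $1/(2S(0))$ and rescale time to $[0,1]$, which preserves (6). In either case, the initial speed is now $S_0\le\frac12$, and

$$\tfrac23S_0\le S\le2S_0\quad\text{on }[0,1].$$

Let $\widehat\Delta\ge0$ be the increase of $\log F$ between the endpoints. Either $\widehat\Delta=\Delta$ or $S_0=\frac12$. By strong concavity, the frame $(\hat p,\hat w)$ at a time $\tau\le\frac12$ satisfies

$$\log\frac{f_i(\hat p,\hat w)}{F(p,w)}\ \ge\ \beta:=\tau\min\{\widehat\Delta,1\}+\frac{m\tau S_0^2}{9}\quad\forall i.\tag{10}$$

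Note that $\beta\le1$.

We turn this frame into a feasible point of (9). Apply an isometry so that $p=e_0$ and $w=e_1$, and put $\ell=\tau S_0$. The point on the path stays within distance $1$ of $p$, where Euclidean and tangent norms are comparable. Hence $\hat p-p$ and $\hat w-w$ have Euclidean norm $O(\ell)$, and

$$[\hat w,w]=1-\tfrac12[\hat w-w,\hat w-w]=1+O(\ell^2).$$

For $\tau$ below an absolute constant, we can define $\hat\xi=(\hat t,\hat a,\hat b)=O(\ell)$ by

$$\frac{\hat w}{[\hat w,w]}=w+\hat tp+\hat b,\qquad\log_p(\hat p)=\bar tw+\hat a,\qquad \hat a,\hat b\in\{p,w\}^\perp.$$

Since $\hat p=p+\log_p(\hat p)+O(\ell^2)$, the relation $[\hat p,\hat w]=0$ gives $\bar t=\hat t+O(\ell^2)$. Convexity of $\Phi_i$ and $|\nabla\Phi_i|\le1$ then give

$$\Phi_i(\hat p)\ge\Phi_i(p)+g_i(\hat\xi)-O(\ell^2).$$

Together with (10) and $e^x\ge1+x$, this yields

$$\frac{y_i[w+\hat tp+\hat b,x_i]}{F(p,w)\phi(r_i)}=\frac{f_i(\hat p,\hat w)}{F(p,w)}\cdot\frac{e^{\Phi_i(\hat p)-\Phi_i(p)}}{[\hat w,w]}\ge1+\beta+g_i(\hat\xi)-O(\ell^2).$$

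Thus $\hat\xi$ is feasible with $\theta=\beta-O(\ell^2)$, and $\nu\ge\beta-C_1\tau^2S_0^2$ for an absolute constant $C_1$. Choose $\tau=c_1m$ with a sufficiently small absolute constant $c_1\le1/(18C_1)$. Then

$$\nu\ge c_1m\Big(\min\{\widehat\Delta,1\}+\frac{mS_0^2}{18}\Big)\ge c_1m\min\Big\{\Delta,\frac m{72}\Big\}.\qquad∎$$

### Initialization and rounding in Theorem III.3

Let $B$ be the input length. The hyperboloid coordinates of the data are rational and have length $\operatorname{poly}(B)$, so $D\le\operatorname{poly}(B)$. Linear programming finds a vector $\tilde w$ of polynomial bit length with $y_i[\tilde w,x_i]\ge1$ for all $i$. Let $p$ be the point where its hyperplane meets a segment between two oppositely labeled data points, and let $w=\tilde w/|\tilde w|$. Convexity of the distance gives $r_i\le D$. Hence $\mu_0\ge1/(|\tilde w|\phi(D))$ and $\Lambda\le\operatorname{poly}(B)$.

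By Lemma III.2, frames with $F\ge\mu_0/2$ have coordinates bounded by $2^{\operatorname{poly}(B)}$. At such frames, the coefficients of (9), the functions $\log f_i$, and the update map for $|\xi|\le\frac14$ have derivatives bounded by $2^{\operatorname{poly}(B)}$. They are built from elementary functions and can be evaluated in time polynomial in $B$ and the number of bits requested.

Only points with $|\xi|=O(1)$ matter in (9), so a perturbation of its coefficients is absorbed by a proportionally small decrease of $\theta$. Rational convex quadratic programs can be solved exactly in polynomial time [14]. Consequently, $\operatorname{poly}(B,\log(1/\eta))$ bits suffice for every iteration with $\Delta\ge\eta/2$ to retain half of the progress guaranteed by Lemma III.3. Returning the best iterate, with comparisons and output at the same precision, proves the claim. ∎

### Proof of Theorem III.4

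**The instance.** Let $(V,E)$ be a graph with $E\neq\emptyset$ and clique number $K$. Put $n=|V|+|E|$, which we may assume large, and index the coordinates of $\mathbb R^n$ by vertices and edges. Following [13], define

$$A(u)=\sum_{jl\in E}u_ju_lu_{jl},\qquad A_\star=\max_{\|u\|=1}A(u).$$

The Motzkin–Straus theorem [15] states that the maximum of $\sum_{jl\in E}q_jq_l$ over probability vectors $q$ is $\frac12(1-1/K)$. Suppose the vertex coordinates of $u$ have squared norm $\alpha$. Cauchy–Schwarz in the edge coordinates then shows that the largest value of $A^2$ is $\frac12(1-\alpha)\alpha^2(1-1/K)$. Maximizing over $\alpha$ gives

$$A_\star^2=\tfrac2{27}(1-1/K).\tag{11}$$

For each edge $jl$, take the eight points $n^{-5}(\pm e_j\pm e_l\pm e_{jl})\in\mathbb B^n$, each labeled by the product of its signs. On the hyperboloid, these are the points $x(z)=(\sqrt{1+\|z\|^2},z)$ with

$$z=\epsilon(\pm e_j\pm e_l\pm e_{jl}),\qquad \epsilon=\frac{2n^{-5}}{1-3n^{-10}}.$$

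Let $M(p)=\sum_iy_i\log_p(x_i)$, and let $W$ be the tangent vector with Poincaré coordinates $w/\sigma_p^2$. The two regularizers equal $\frac12\omega^2|W|^2$, with $\omega=\sigma_p$ and $\omega=1$, respectively. Dropping the maxima in $J$ gives

$$J\ge N+\tfrac12\omega^2|W|^2-[M,W]\ge N-\frac{|M|^2}{2\omega^2}.\tag{12}$$

Both inequalities are equalities at $W=M/\omega^2$, provided that $|M|\max_ir_i\le1$.

**A uniform expansion.** Write $p=(\cosh r,u\sinh r)$ with $\|u\|=1$. We claim that on each three-dimensional coordinate subspace, the fourth derivatives of $z\mapsto\log_p(x(z))$ are $O(1)$ for $\|z\|\le\frac12$, uniformly in $p$. Only four spatial dimensions are involved, so for $r\le2$ this follows from compactness.

For $r\ge2$, put $q=e^{-r}$ and write $z=z_1u+z_\perp$. In an orthonormal basis of $p^\perp$, the projection of $x(z)$, multiplied by $2q$, is

$$Z=\big((1+q^2)z_1-(1-q^2)x_0,\ 2qz_\perp\big).$$

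Its first coordinate is negative and bounded away from zero. So $U=Z/\|Z\|$ is smooth up to $q=0$, where it does not depend on $z$. Its derivatives in $z$ are therefore $O(q)$. With $d=d(p,x(z))$, the identity

$$2e^{d-r}=(1+q^2)x_0-(1-q^2)z_1+\|Z\|$$

shows that $d-r$ is also smooth up to $q=0$. The claim follows from $\log_p(x(z))=rU+(d-r)U$ and $rq\le1$.

Define $G$ by $G(\cosh d)=d^2/2$, so that $\log_p(x)=-\nabla_pG(-[p,x])$. At $z=0$, the mixed derivative of $G(-[p,x(z)])$ in the three coordinates $j,l,jl$ equals $-\Gamma(r)u_ju_lu_{jl}$, where $\Gamma(r)=\sinh^3r\;G'''(\cosh r)$. Taylor's formula now gives, uniformly in $p$,

$$M(p)=8\epsilon^3\,\nabla_p\big(\Gamma(r)A(u)\big)+O(n\epsilon^4).\tag{13}$$

**The leading term.** We have $G'(\cosh r)=r/\sinh r=\int_0^\infty(\cosh r+\cosh s)^{-1}ds$. Differentiating the two expressions gives

$$\Gamma'(r)=2-\frac{6(r\coth r-1)}{\sinh^2r},\qquad\frac{\Gamma(r)}{\tanh^3(r/2)}=2\int_0^\infty\Big(\frac{\cosh r+1}{\cosh r+\cosh s}\Big)^3ds.$$

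The last integral increases with $r$. Hence $0\le3\Gamma/\sinh r\le\Gamma'\le2$.

Banach's theorem [16] states that a symmetric multilinear form on a real Hilbert space has the same norm as its restriction to the diagonal. In particular, $\|\nabla A(u)\|\le3A_\star$ for unit $u$. The radial component of $\nabla A(u)$ is $3A(u)$. Writing $\nabla_SA$ for its spherical component, we get

$$|\nabla_p(\Gamma A)|^2=\Gamma'^2A^2+\frac{\Gamma^2}{\sinh^2r}\|\nabla_SA\|^2\le\frac{\Gamma'^2}9\|\nabla A\|^2\le\Gamma'^2A_\star^2.\tag{14}$$

Equality holds when $u$ maximizes $A$.

**Recovering the clique number.** Let $\kappa=\sup_{r>0}\Gamma'(r)/\omega$. For $\omega=1$, we have $\kappa=2$. For $\omega=\sigma_p=1+\cosh r$, the number $\kappa$ is a positive absolute constant, which a grid search approximates within $\epsilon$ in time $\operatorname{poly}(1/\epsilon)$.

In both cases, the supremum is attained within $\epsilon$ at some $r\le1/\epsilon$. There $|M|\max_ir_i=O(\epsilon^2)\le1$, so (12) is tight. Combining (11)–(14),

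$$\inf_{p,w}J=N-32\epsilon^6\Big(\frac{2\kappa^2}{27}\Big(1-\frac1K\Big)+O(n^{-4})\Big).$$

Distinct values of $1/K$ differ by at least $n^{-2}$, so the corresponding values of $\inf J$ are separated by $\Omega(n^{-32})$. An approximation within $n^{-33}$ therefore determines the clique number, which is NP-hard to compute. ∎
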